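# The Best Use of Contextual Data in the Newsvendor Problem: Minimax Regret over All Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a contextual Newsvendor problem in which each past demand comes from a distribution within a known Kolmogorov distance of the future one. Besbes, Ma and Mouchtaki computed the exact worst-case regret of any given Weighted Empirical Risk Minimization (Weighted ERM) policy. We extend their theorem to a larger class of *layered* policies and show that this class matches or beats every data-driven policy. This yields the exact minimax regret, and an optimal policy, for every sample size and configuration of contexts. When the dissimilarities are equal, we solve the minimax problem explicitly and find the exact sample size at which further data become worthless. For arbitrary dissimilarities, we give a one-dimensional formula for the minimax regret and explicit weights that attain it, up to a relative error that vanishes with the regret, uniformly over configurations. Under linear drift, this identifies the sharp constant.

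**Keywords:** contextual newsvendor, minimax regret, weighted empirical risk minimization, effective sample size, distribution drift

## 1 Introduction

A grocer must stock a store that opens next week. It has demand records from other stores, some of which resemble the new one closely and some only loosely. Suppose it can bound how far each past demand distribution lies from the new one. Which ordering rule should it use, and what can that rule guarantee?

Besbes, Ma and Mouchtaki (2023), henceforth BMM, showed how to *evaluate* a rule in this setting. Their main theorem reduces the worst-case regret of any Weighted ERM policy to a line search over Bernoulli distributions. It does not say which weights to use, a question they leave open, or whether a different kind of policy does better. Their evidence on optimality is a numerical comparison, for equal dissimilarities, with a lower bound that does not depend on the sample size. We strengthen their theorem to a characterization of the best performance of any policy.

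### 1.1 Main Contributions

#### 1.1.1 Performance characterization: from one policy to all policies

A layered policy thresholds the data at each level $t$, applies one fixed rule to the resulting binary vector, and integrates over $t$. Weighted ERM is a special case.

**Theorem (Main result, informal version).** *For any sample size and any contexts, the worst-case regret of a layered policy is attained at Bernoulli distributions, and every policy is matched or beaten by a layered one. The minimax regret over all policies is therefore exactly the value of a game with binary data.*

Theorem 1 gives the formal statement and contains the main theorem of BMM. We then solve the binary game.

- For equal dissimilarities, Theorem 2 gives an exactly optimal policy for every sample size, dissimilarity and critical quantile.
- For arbitrary dissimilarities, Theorem 3 gives the value through one line search, with relative error $O(\sqrt\varepsilon)$. Here $\varepsilon$ is the regret as a fraction of the no-data regret, and the implied constant is absolute. An explicit Weighted ERM policy is optimal to the same accuracy.

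#### 1.1.2 New insights on the value of data

Let $q$ be the critical quantile, and suppose all samples have dissimilarity $0<\zeta<\min(q,1-q)$. The known lower bound $\zeta/2$ is attained with $n$ samples if and only if
$$\min_c\,\mathbb E\,|\mathrm{Bin}(n,q)-c|\ \ge\ q(1-q)/\zeta .$$
No quantity of less relevant data can replace a missing sample in this condition. When distributions drift by at most $\Delta$ per period, the minimax regret is $c_*(q(1-q)\Delta)^{1/3}+O(\Delta^{2/3})$ with $c_*\approx0.282$.

### 1.2 Literature review

**Newsvendor problem.** For i.i.d. data and relative regret, Besbes and Mouchtaki (2023) found a minimax policy by balancing two adjacent order statistics against a two-point prior. Theorem 2(i) follows this idea, and we determine when it survives distribution shift. The bound $\zeta/2$ comes from Besbes, Ma and Mouchtaki (2022). Kumar and Mouchtaki (2026) and Besbes and Rieger (2026) carry exact analysis to censored demand and to risk aversion. Both assume identically distributed demands, and their finite-sample designs optimize within classes built from order statistics. Keehan, Anderson and Wiesemann (2025) choose weights for drifting data by optimizing a concentration bound.

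**Reductions to binary data.** Layered policies are extensions in the sense of Lovász (1983). Our Lemma 1 is essentially the regret inequality of Langford, Oliveira and Zadrozny (2006), who reduce quantile regression to classification. We show that this reduction loses nothing in the present minimax problem. Schlag (2006) uses a different binarization for decisions about means.

**Treatment choice.** Our binary game is a treatment choice problem under partial identification. The infinite-sample value of such problems goes back to Manski (2007). Stoye (2007, 2012) discovered that data can lose all marginal value at a finite sample size, and that optimal rules then dampen the signal. Proposition 1 establishes this for asymmetric costs and unequal dissimilarities, with the exact threshold.

Gaussian versions of the game are treated by Ishihara and Kitagawa (2021), Yata (2021) and Montiel Olea, Qiu and Stoye (2026a). Asymptotic links to non-Gaussian data appear in Yata (2021) and Montiel Olea, Qiu and Stoye (2026b). The quantity $G$ in Theorem 3 is the Gaussian value from this literature, and triangular weights are classical (Sacks and Ylvisaker, 1978). What is new in Theorem 3 is a finite-sample comparison of $G$ with the distribution-free Newsvendor value, uniform over all configurations.

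### 1.3 Notation and proofs

We write $x^+=\max(x,0)$ and $[x]=\min(x^+,1)$. The distribution $\mathcal B_z$ has mass $z$ at $0$ and mass $1-z$ at $1$. The standard normal cdf and density are $\Phi$ and $\varphi$. Proofs are in the appendices.

## 2 Problem Formulation

We use the model of BMM. Orders and demands lie in $[0,1]$. For $q\in(0,1)$, the loss, expected loss and regret are
$$\ell(a,y)=(1-q)(a-y)^++q(y-a)^+,\qquad L(a,F)=\mathbb E_{y\sim F}\,\ell(a,y),\qquad R(a,F)=L(a,F)-\min_{a'}L(a',F).$$

**Data-generation process.** We observe independent demands $y_i\sim F_i$ for $i=1,\dots,n$, with $n\ge1$. Future demand has cdf $F_0$. The contexts enter through known dissimilarities $d_i=d(x_0,x_i)\ge0$. An instance is *feasible* if $\sup_t|F_i(t)-F_0(t)|\le d_i$ for all $i$.

**Policies and objective.** A policy $\pi$ is a measurable, possibly randomized, map from $\mathbf y$ to an order. It may depend on $\mathbf d=(d_1,\dots,d_n)$. Define
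$$\mathsf{Reg}(\pi,\mathbf d)=\sup_{\text{feasible }F_0,\dots,F_n}\mathbb E\,R(\pi(\mathbf y),F_0),\qquad V(\mathbf d)=\inf_\pi\mathsf{Reg}(\pi,\mathbf d).$$

Let $\sigma^2=q(1-q)$. The constant order $q$ guarantees regret $\sigma^2$. If all $d_i\ge1/2$, nothing better is possible, since the history $\mathcal B_{1/2}$ is compatible with both $F_0=\mathcal B_0$ and $F_0=\mathcal B_1$.

**Weighted ERM.** For non-negative weights $\mathbf w\neq0$, the order $\pi^{\mathbf w}(\mathbf y)$ is the smallest $a$ with $\sum_iw_i\mathbf 1\{y_i\le a\}\ge q\sum_iw_i$.

## 3 Main Results: Optimal Policies and Their Performance

### 3.1 Limitation of separability

On binary data, a policy is described by a *rule* $f:\{0,1\}^n\to[0,1]$. The bit $b_i=1$ means that demand $i$ is zero, and $1-f(\mathbf b)$ is the mean order. Thus a policy $\pi$ has the rule $f^\pi(\mathbf b)=1-\mathbb E\,\pi(\mathbf 1-\mathbf b)$. Set
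$$p_{\mathbf z}(\mathbf b)=\prod_iz_i^{b_i}(1-z_i)^{1-b_i},\qquad P_f(\mathbf z)=\sum_{\mathbf b}f(\mathbf b)\,p_{\mathbf z}(\mathbf b).$$

BMM work with separable policies, for which $t\mapsto P_f(F_1(t),\dots,F_n(t))$ is the cdf of the order. The rule of an arbitrary policy need not be monotone, so this function need not be a cdf. To compare against all policies, we must extend every rule to continuous data without increasing its regret.

### 3.2 Layered policies and the exact minimax regret

**Definition 1 (Layered policy).** The layered policy with rule $f$ is the deterministic policy
$$\pi_f(\mathbf y)=\int_0^1\Big(1-f\big(\mathbf 1\{y_1\le t\},\dots,\mathbf 1\{y_n\le t\}\big)\Big)\,dt .$$

The following inequality takes the place of separability.

**Lemma 1.** *For every cdf $F$ on $[0,1]$ and every measurable $a:[0,1]\to[0,1]$,*
$$R\Big(\int_0^1a(t)\,dt,\;F\Big)\le\int_0^1R\big(a(t),\mathcal B_{F(t)}\big)\,dt .$$

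Let $Z=\{(z_0,\mathbf z)\in[0,1]^{n+1}:|z_i-z_0|\le d_i\text{ for all }i\}$ and
$$\Psi_f(z_0,\mathbf z)=(q-z_0)^+P_f(\mathbf z)+(z_0-q)^+\big(1-P_f(\mathbf z)\big).$$

**Theorem 1.** *Fix any $n$, $q$ and $\mathbf d$.*

*(i) For every rule $f$,*
$$\mathsf{Reg}(\pi_f,\mathbf d)=\max_Z\Psi_f=\max_{z_0\in[0,1]}\ \max_{\mathbf e\in\{-1,1\}^n}\Psi_f\big(z_0,[z_0+e_1d_1],\dots,[z_0+e_nd_n]\big).$$
*If $f$ is non-decreasing, one may take $\mathbf e=\mathbf 1$ when $z_0\le q$ and $\mathbf e=-\mathbf 1$ otherwise.*

*(ii) Every policy $\pi$ satisfies $\mathsf{Reg}(\pi_{f^\pi},\mathbf d)\le\mathsf{Reg}(\pi,\mathbf d)$.*

*(iii) The minimax regret is attained by a layered policy, and*
$$V(\mathbf d)=\min_f\max_Z\Psi_f=\max_\nu\sum_{\mathbf b}\min\Big\{\int(q-z_0)^+p_{\mathbf z}(\mathbf b)\,d\nu,\ \int(z_0-q)^+p_{\mathbf z}(\mathbf b)\,d\nu\Big\},$$
*where $\nu$ ranges over probability measures on $Z$.*

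Weighted ERM is the layered policy with the non-decreasing rule $f(\mathbf b)=\mathbf 1\{\sum_iw_ib_i\ge q\sum_iw_i\}$. For this rule, part (i) is Theorem 2 of BMM, with their Bernoulli mean $\mu_0$ equal to $1-z_0$. Parts (ii) and (iii) are possible because (i) holds for every rule.

**Remark 1 (Computation).** Suppose $\mathbf d$ takes $J$ values, with multiplicities $n_1,\dots,n_J$. By convexity and symmetry, an optimal rule need only depend on the $J$ group sums of $\mathbf b$. There are then $\prod_j(n_j+1)$ unknowns and as many distinct sign patterns. The last expression in (i) is $(n+1)$-Lipschitz in $z_0$. Restricting $z_0$ to a grid of mesh $\delta/(n+1)$ therefore gives a linear program whose solution is within $\delta$ of optimal among all policies. Its size is polynomial in $n$ and $1/\delta$ for fixed $J$.

### 3.3 Equal dissimilarities: an explicit solution

Fix $\zeta\in(0,1/2)$. Let $p^\circ$ be the point of $[\zeta,1-\zeta]$ closest to $q$, and put
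$$A=q+\zeta-p^\circ,\quad B=p^\circ+\zeta-q,\quad \alpha=\frac B{2\zeta},\quad V_\infty(\zeta)=\frac{AB}{2\zeta},\quad \kappa^\circ=\frac{\min(A,B)}{2\zeta\max(A,B)}.$$
Both $A$ and $B$ are positive, and $A+B=2\zeta$. With $S\sim\mathrm{Bin}(n,p^\circ)$, define
$$\kappa_n=\frac{\min_c\mathbb E\big[(1-\alpha)(S-c)^++\alpha(c-S)^+\big]}{p^\circ(1-p^\circ)},\qquad n^*(\zeta)=\min\{n\ge1:\kappa_n\ge\kappa^\circ\}.$$
For $\zeta=0$, set $p^\circ=q$, $V_\infty=0$ and $n^*=\infty$.

The first result shows that $n^*$ is an exact threshold, even when less relevant samples are also present.

**Proposition 1.** *Let $\mathbf d$ be any configuration with $\min_id_i=\zeta\in(0,1/2)$. Then $V(\mathbf d)\ge V_\infty(\zeta)$. Equality holds if and only if at least $n^*(\zeta)$ samples have $d_i=\zeta$.*

We need two families of rules.

- For $\tau\in[0,n+1]$, the *rank rule* is $f_\tau(\mathbf b)=[\sum_ib_i+1-\tau]$. If $\tau=k+\lambda$ with $k$ an integer and $\lambda\in[0,1]$, its layered policy orders $(1-\lambda)y_{(k)}+\lambda y_{(k+1)}$, where $y_{(0)}=0$ and $y_{(n+1)}=1$. Write $P_\tau(p)=P_{f_\tau}(p,\dots,p)$.
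- For $\theta\in[0,1]$, the *damped rule* is $f_{\tau,\theta}(\mathbf b)=\mathbb Ef_\tau(\tilde{\mathbf b})$. Independently for each $i$, the bit $\tilde b_i$ equals $b_i$ with probability $\theta$, and is otherwise a fresh bit of mean $p^\circ$. The layered policy is a fixed weighted average of $y_{(0)},\dots,y_{(n+1)}$.

Let $I_-=[\zeta,\min(q+\zeta,1)]$ and $I_+=[(q-\zeta)^+,1-\zeta]$.

**Theorem 2.** *Let $d_1=\dots=d_n=\zeta\in[0,1/2)$.*

*(i) If $n<n^*(\zeta)$, the equation*
$$\max_{p\in I_-}\,(q+\zeta-p)P_\tau(p)=\max_{p\in I_+}\,(p+\zeta-q)\big(1-P_\tau(p)\big)$$
*has a unique solution $\tau$. The policy $\pi_{f_\tau}$ is minimax optimal. The common value is $V(\mathbf d)$, and it exceeds $V_\infty(\zeta)$.*

*(ii) If $n\ge n^*(\zeta)$, then $V(\mathbf d)=V_\infty(\zeta)$. The policy $\pi_{f_{\tau,\theta}}$ with $P_\tau(p^\circ)=\alpha$ and $\theta=\kappa^\circ/\kappa_n$ is minimax optimal.*

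### 3.4 Arbitrary dissimilarities: a line search and the choice of weights

For any $\mathbf d$, define
$$u(h)=\frac1\sigma\Big(\sum_{i=1}^n\big((h-d_i)^+\big)^2\Big)^{1/2},\qquad G=\max_{h>0}\ h\,\Phi(-u(h)),\qquad\varepsilon=\frac G{\sigma^2}.$$
Since $u$ is convex, the objective is strictly log-concave. It vanishes at $0$ and at infinity, so it has a unique maximizer $h^*$. Put $u^*=u(h^*)$ and $M(x)=\Phi(-x)/\varphi(x)$. We consider two Weighted ERM policies.

- $\pi^{\rm tri}$ has triangular weights $w_i=(h^*-d_i)^+$. It is defined when $u^*>0$.
- $\pi^{\rm NN}$ has equal weights on the $k=\lceil(\sigma M(u^*)/h^*)^2\rceil$ nearest samples. The proof shows that $k\le n$.

**Theorem 3.** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following hold for all $n$, $q$ and $\mathbf d$.*

*(i) If $\varepsilon\le\varepsilon_0$, then*
$$\mathsf{Reg}(\pi^{\rm tri},\mathbf d)\le(1+C\varepsilon/u^*)\,G,\qquad\mathsf{Reg}(\pi^{\rm NN},\mathbf d)\le\big(1+C(\varepsilon+u^*)\big)\,G .$$
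*Moreover, with $\hat\pi=\pi^{\rm tri}$ if $u^*\ge\sqrt\varepsilon$ and $\hat\pi=\pi^{\rm NN}$ otherwise,*
$$(1-C\varepsilon)\,G\ \le\ V(\mathbf d)\ \le\ \mathsf{Reg}(\hat\pi,\mathbf d)\ \le\ (1+C\sqrt\varepsilon)\,G .$$

*(ii) If $\varepsilon>\varepsilon_0$, then $V(\mathbf d)\ge c\,\sigma^2$.*

Part (ii) shows that part (i) covers every configuration in which some policy achieves a sufficiently small fraction of the no-data regret. Consequently, $\mathsf{Reg}(\hat\pi,\mathbf d)/V(\mathbf d)\to1$ along *every* sequence of problems with $V(\mathbf d)/\sigma^2\to0$. The contexts need no regularity, and $q$ may tend to $0$ or $1$.

## 4 New Insights on the Value of Data

### 4.1 The exact effective sample size

**Corollary 1.** *Let all dissimilarities equal $\zeta$, where $0<\zeta\le\min(q,1-q)$ and $\zeta<1/2$. Put $D_n=\min_c\mathbb E|\mathrm{Bin}(n,q)-c|$. Then $V(\mathbf d)=\zeta/2$ if and only if $D_n\ge\sigma^2/\zeta$. Furthermore, $n^*(\zeta)\ge\sigma^2/\zeta^2$, and $n^*(\zeta)\sim\frac\pi2\,\sigma^2/\zeta^2$ as $\zeta\to0$.*

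For $q=0.9$, we can compare $n^*$ with the effective sample sizes that BMM obtained numerically for their modified ERM policy.

| $\zeta$ | BMM | $n^*(\zeta)$ | Justification |
|---|---|---|---|
| 0.10 | 15 | 15 | $D_{14}\approx0.8575<0.9<D_{15}\approx0.9118$ |
| 0.05 | 58 | 57 | $D_{56}\approx1.7994<1.8<D_{57}\approx1.8111$ |
| 0.01 | 589 | at least 900 | $\sigma^2/\zeta^2=900$ |

Exact optimality here requires leaving the Weighted ERM class of Section 2. By the proof of Proposition 1, regret $\zeta/2$ forces $P_f(q,\dots,q)=1/2$. For a $\{0,1\}$-valued rule, $2P_f(p,\dots,p)-1$ is an integer polynomial with constant term $\pm1$, so $9/10$ cannot be a root.

### 4.2 Application to time drift

**Corollary 2.** *Fix $q$. Let $d_i=i\Delta$ and $n\ge(3\sigma^2/\Delta^2)^{1/3}$. As $\Delta\to0$, both $V(\mathbf d)$ and $\mathsf{Reg}(\pi^{\rm tri},\mathbf d)$ equal*
$$c_*(\sigma^2\Delta)^{1/3}+O(\Delta^{2/3}),\qquad c_*=3^{1/3}\max_{r>0}\,r\,\Phi(-r^{3/2})\approx0.282 .$$

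The proof also shows that the weights of $\pi^{\rm tri}$ fall linearly to zero over about $0.98\,(\sigma/\Delta)^{2/3}$ periods. BMM tuned exponential and nearest-neighbor weights numerically in this model. By Corollary 2, no policy improves on linear weights at leading order.

## 5 Conclusion

The Bernoulli reduction of BMM extends to a class that contains a minimax policy for every configuration of contexts. The resulting game has an explicit solution for equal dissimilarities. In general, one line search gives its value and a policy that is optimal to first order.

Some questions remain. For unequal dissimilarities, our exact value is in general given by an optimization problem rather than a closed form, and we do not know whether a non-decreasing rule always attains it. We have not computed the constants in Theorem 3. The minimax regret under a Wasserstein condition is not addressed here.

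## References

- Bagnoli, M. and Bergstrom, T. (2005). Log-concave probability and its applications. *Economic Theory* 26.
- Besbes, O., Ma, W. and Mouchtaki, O. (2022). Beyond IID: data-driven decision-making in heterogeneous environments. *NeurIPS*.
- Besbes, O., Ma, W. and Mouchtaki, O. (2023). From contextual data to newsvendor decisions: on the actual performance of data-driven algorithms. arXiv:2302.08424, version of September 2025.
- Besbes, O. and Mouchtaki, O. (2023). How big should your data really be? Data-driven newsvendor: learning one sample at a time. *Management Science* 69.
- Besbes, O. and Rieger, A. (2026). Beyond expected profit: how risk aversion alters learning in the data-driven newsvendor. arXiv:2611.04310.
- Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Annals of Probability* 38.
- Ishihara, T. and Kitagawa, T. (2021). Evidence aggregation for treatment choice. arXiv:2108.06473.
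- Keehan, D., Anderson, E. and Wiesemann, W. (2025). Don't look back in anger: Wasserstein distributionally robust optimization with nonstationary data. arXiv:2510.18566.
- Kumar, R. and Mouchtaki, O. (2026). What is the value of censored data? An exact analysis for the data-driven newsvendor. arXiv:2602.16842.
- Langford, J., Oliveira, R. and Zadrozny, B. (2006). Predicting conditional quantiles via reduction to classification. *UAI*.
- Lovász, L. (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*.
- Manski, C. (2007). Minimax-regret treatment choice with missing outcome data. *Journal of Econometrics* 139.
- Montiel Olea, J. L., Qiu, C. and Stoye, J. (2026a). Decision theory for treatment choice problems with partial identification. Manuscript, January 2026.
- Montiel Olea, J. L., Qiu, C. and Stoye, J. (2026b). Local asymptotics for treatment choice with partial identification. arXiv:2608.09027.
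- Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *Annals of Statistics* 6.
- Schlag, K. (2006). Eleven: tests needed for a recommendation. EUI working paper.
- Stoye, J. (2007). Minimax regret treatment choice with finite samples and missing outcome data. *ISIPTA*.
- Stoye, J. (2012). Minimax regret treatment choice with covariates or with limited validity of experiments. *Journal of Econometrics* 166.
- Yata, K. (2021). Optimal decision rules under partial identification. arXiv:2111.04926.

## Appendix A: Proofs for Section 3.2

**Proof of Lemma 1.** The loss is jointly convex, and $y=\int_0^1\mathbf 1\{y>t\}\,dt$. If $y\sim F$, then $\mathbf 1\{y>t\}\sim\mathcal B_{F(t)}$. Jensen's inequality in $t$, followed by an expectation over $y$, gives
$$L\Big(\int_0^1a(t)\,dt,F\Big)\le\int_0^1L\big(a(t),\mathcal B_{F(t)}\big)\,dt .$$
For every order $a'$, we also have $\ell(a',y)=\int_0^1\ell(\mathbf 1\{a'>t\},\mathbf 1\{y>t\})\,dt$. Hence
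$$\min_{a'}L(a',F)\ge\int_0^1\min_{a'}L\big(a',\mathcal B_{F(t)}\big)\,dt .$$
Subtracting proves the lemma. ∎

**Proof of Theorem 1.** Since $L(a,\mathcal B_z)=q(1-z)+a(z-q)$,
$$R(a,\mathcal B_z)=(q-z)^+(1-a)+(z-q)^+a.\tag{A-1}$$
This is affine in $a$. So the expected regret of any policy $\pi$ on the instance $(\mathcal B_{z_0},\dots,\mathcal B_{z_n})$ is $\Psi_{f^\pi}(z_0,\mathbf z)$. That instance is feasible exactly when $(z_0,\mathbf z)\in Z$. Therefore
$$\mathsf{Reg}(\pi,\mathbf d)\ge\max_Z\Psi_{f^\pi}.\tag{A-2}$$

Now fix a rule $f$ and a feasible instance. For each $\mathbf y$, apply Lemma 1 to the integrand in Definition 1. The bits $\mathbf 1\{y_i\le t\}$ are independent with means $F_i(t)$. By (A-1) and Fubini's theorem,
$$\mathbb E\,R(\pi_f(\mathbf y),F_0)\le\int_0^1\Psi_f\big(F_0(t),\dots,F_n(t)\big)\,dt\le\max_Z\Psi_f .$$
The rule of $\pi_f$ is $f$ itself, so (A-2) gives $\mathsf{Reg}(\pi_f,\mathbf d)=\max_Z\Psi_f$.

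For fixed $z_0$, the function $\Psi_f$ is affine in each $z_i$. Its maximum is thus attained with each $z_i\in\{[z_0-d_i],[z_0+d_i]\}$. If $f$ is non-decreasing, so is $P_f$, and this fixes the signs. This proves (i). Part (ii) follows from (i) and (A-2).

By (i) and (ii), $V(\mathbf d)=\inf_f\max_Z\Psi_f$, and the infimum is attained by compactness. The map $(f,\nu)\mapsto\int\Psi_f\,d\nu$ is continuous and affine in each argument, on compact convex sets (with the weak topology for $\nu$). The minimax theorem lets us exchange $\min_f$ and $\max_\nu$. Minimizing separately over each $f(\mathbf b)\in[0,1]$ gives (iii). ∎

## Appendix B: Proofs for Sections 3.3 and 4.1

The binary game is unchanged by the substitutions $q\to1-q$, $z_i\to1-z_i$ and $f(\mathbf b)\to1-f(\mathbf 1-\mathbf b)$. They exchange $A$ and $B$, send $\tau$ to $n+1-\tau$, and preserve $\kappa_n$. We therefore assume $q\ge1/2$. For $\zeta>0$, this gives
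$$p^\circ=\min(q,1-\zeta)>\zeta,\qquad B\le A,\qquad\kappa^\circ=\alpha/A,\qquad V_\infty=A\alpha=B(1-\alpha).$$
If $B<A$, then $p^\circ=1-\zeta$.

Suppose all $d_i=\zeta$ and $f$ is non-decreasing, and write $Q(p)=P_f(p,\dots,p)$. Substituting $p=z_0\pm\zeta$ in Theorem 1(i) gives
$$\mathsf{Reg}(\pi_f,\mathbf d)=\max\Big\{\max_{p\in I_-}(q+\zeta-p)Q(p),\ \max_{p\in I_+}(p+\zeta-q)(1-Q(p))\Big\}.\tag{B-1}$$
Values of $z_0$ for which $z_0\pm\zeta$ leaves $[0,1]$ can be dropped, since moving $z_0$ further toward $q$ then only shrinks $|z_0-q|$. The damped rules are non-decreasing, with $Q(p)=P_\tau(p^\circ+\theta(p-p^\circ))$.

**Lemma B-1.** *For $\tau\in(0,n+1)$, both $P_\tau$ and $1-P_\tau$ are log-concave on $[0,1]$ and positive on $(0,1)$.*

*Proof.* Positivity holds because the binomial distribution has full support. For $\tau\le1$, the function $1-P_\tau(p)=\tau(1-p)^n$ is log-concave and $P_\tau$ is concave. For $\tau\ge n$, we have $P_\tau(p)=(n+1-\tau)p^n$, and the same reasoning applies.

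Otherwise $P_\tau=(1-\lambda)P_k+\lambda P_{k+1}$ with $1\le k\le n-1$. Here $P_k$ is a cdf with density proportional to $p^{k-1}(1-p)^{n-k}$. The density of $P_\tau$ is therefore $p^{k-1}(1-p)^{n-k-1}$ times a non-negative affine function, and so is log-concave. A log-concave density has a log-concave cdf and survival function (Bagnoli and Bergstrom, 2005). ∎

**Lemma B-2.** *Let $\zeta>0$. Among all rules on $n$ bits whose function $Q(p)=P_f(p,\dots,p)$ satisfies $Q(p^\circ)=\alpha$, the largest value of $Q'(p^\circ)$ is $\kappa_n$. The rank rule with $P_\tau(p^\circ)=\alpha$ attains it. The sequence $\kappa_n$ is non-decreasing and unbounded.*

*Proof.* Let the bits be i.i.d. with mean $p^\circ$, and let $S=\sum_ib_i$. For any $c$,
$$p^\circ(1-p^\circ)Q'(p^\circ)=\mathrm{Cov}(f,S)=\mathbb E[(f-\alpha)(S-c)]\le\mathbb E\big[(1-\alpha)(S-c)^++\alpha(c-S)^+\big].$$
As $\tau$ grows, $P_\tau(p^\circ)$ decreases strictly and continuously from $1$ to $0$, so exactly one $\tau$ gives $\alpha$. For $f=f_\tau$ and $c=\lfloor\tau\rfloor$, the inequality is an equality. A rule may ignore a bit, so $\kappa_n$ is non-decreasing. The central limit theorem gives $\kappa_n\to\infty$. ∎

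**Proof of Proposition 1.** Let $n_0$ be the number of samples with $d_i=\zeta$.

*Step 1: lower bound.* Take all $z_i=p^\circ$ and $z_0=p^\circ\pm\zeta$. A rule with $P_f(p^\circ,\dots,p^\circ)=P$ has regret at least $\max\{AP,B(1-P)\}$. This is at least $V_\infty$, with equality only if $P=\alpha$.

*Step 2: necessity.* Suppose $V(\mathbf d)=V_\infty$, and let $f$ be an optimal rule. Let $Q(p)$ be the value of $P_f$ when the $n_0$ nearest samples have $z_i=p$ and the others have $z_i=p^\circ$. Averaging over the other bits shows that $Q$ comes from a rule on $n_0$ bits. By Step 1, $Q(p^\circ)=\alpha$.

The other samples have $d_i>\zeta$, so $z_0=p-\zeta$ is feasible for all $p$ in an open neighborhood of $p^\circ$. On that neighborhood, $(q+\zeta-p)Q(p)\le V_\infty$, with equality at $p^\circ$. The derivative vanishes there, which gives $Q'(p^\circ)=\alpha/A=\kappa^\circ$. By Lemma B-2, $\kappa_{n_0}\ge\kappa^\circ$, so $n_0\ge n^*$.

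*Step 3: sufficiency.* Suppose $n_0\ge n^*$. Use only the $n_0$ nearest samples, and take the damped rule with $P_\tau(p^\circ)=\alpha$ and $\theta=\kappa^\circ/\kappa_{n_0}\le1$. Then $Q(p^\circ)=\alpha$ and $Q'(p^\circ)=\alpha/A$. Write $x=p-p^\circ$. By Lemma B-1, $\log Q$ and $\log(1-Q)$ lie below their tangents at $p^\circ$:
$$Q(p)\le\alpha e^{x/A},\qquad1-Q(p)\le(1-\alpha)e^{-xB/A^2}.$$
On $I_-$, we have $0\le q+\zeta-p=A-x\le Ae^{-x/A}$. The first maximum in (B-1) is therefore at most $V_\infty$.

On $I_+$, we have $0\le p+\zeta-q=B+x\le Be^{x/B}$, so
$$(p+\zeta-q)(1-Q(p))\le V_\infty\exp\big(x\,(1/B-B/A^2)\big).$$
If $A=B$, the exponent is zero. If $B<A$, then $p^\circ$ is the right endpoint of $I_+$, so $x\le0$ and the exponent is non-positive. The regret is thus at most $V_\infty$. ∎

**Proof of Theorem 2.** Part (ii) follows from Steps 1 and 3 above. Assume $n<n^*$.

*Step 1: balancing.* Let $U(\tau,\theta)$ and $O(\tau,\theta)$ be the first and second maxima in (B-1) for the rule $f_{\tau,\theta}$. Both are jointly continuous, and $U$ is non-increasing in $\tau$.

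We claim that $O$ is strictly increasing in $\tau$. It is zero at $\tau=0$ and positive afterwards. For $0<\tau<\tau'$, let $p$ attain $O(\tau,\theta)$, and put $x=p^\circ+\theta(p-p^\circ)$. Then $x>0$, because $p\ge q-\zeta>0$, and $P_\tau(x)<1$. If $x<1$, full support gives $P_{\tau'}(x)<P_\tau(x)$. If $x=1$, the same inequality follows from $P_\tau(1)=[n+1-\tau]<1$. This proves the claim.

Thus $U-O$ decreases strictly from $q$ to $-(1-q)$. It has a unique zero $\tau(\theta)\in(0,n+1)$. Let $r(\theta)>0$ be the common value of $U$ and $O$ there. By Lemma B-1, both objectives in (B-1) are strictly log-concave where positive. They therefore have unique maximizers $p_-(\theta)\in I_-$ and $p_+(\theta)\in I_+$. Uniqueness and compactness make $\tau(\theta)$ and $p_\pm(\theta)$ continuous on $[0,1]$.

*Step 2: the maximizers do not cross.* At $\theta=0$, the function $Q$ is constant, so $p_-(0)=\zeta<1-\zeta=p_+(0)$. Suppose $p_-(\theta)=p_+(\theta)=\bar p$ for some $\theta$. Then $\bar p\in[\zeta,1-\zeta]$ and
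$$0<r(\theta)=(q+\zeta-\bar p)\,Q(\bar p)=(\bar p+\zeta-q)\,(1-Q(\bar p)).$$
The two linear factors are positive and sum to $2\zeta$, so $\zeta>0$. Eliminating $Q(\bar p)$ gives
$$r(\theta)=\frac{\zeta^2-(\bar p-q)^2}{2\zeta}\le\frac{\zeta^2-(p^\circ-q)^2}{2\zeta}=V_\infty .$$
But $r(\theta)$ is the worst-case regret of a policy and $n<n^*$, contradicting Proposition 1. By continuity, $p_-(1)<p_+(1)$.

*Step 3: optimality.* Take $\theta=1$ and drop it from the notation. Suppose some rule $f$ has regret below $r$. Consider the feasible instance with all $z_i=p_-$ and $z_0=p_--\zeta$, and the one with all $z_i=p_+$ and $z_0=p_++\zeta$. They give
$$P_f(p_-,\dots,p_-)<P_\tau(p_-),\qquad P_f(p_+,\dots,p_+)>P_\tau(p_+).$$
These strict inequalities survive a small perturbation, so we may assume $0<p_-<p_+<1$. The likelihood ratio of $p_+$ to $p_-$ increases in $\sum_ib_i$. By the Neyman–Pearson lemma, $f_\tau$ is a most powerful test at its level, a contradiction.

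Theorem 1(iii) now gives $V(\mathbf d)=r$. Finally, $r>V_\infty$ by Proposition 1 when $\zeta>0$, and because $r>0$ when $\zeta=0$. ∎

**Proof of Corollary 1.** Here $p^\circ=q$, $A=B=\zeta$ and $\alpha=1/2$. Hence $V_\infty=\zeta/2$, $\kappa^\circ=1/(2\zeta)$ and $\kappa_n=D_n/(2\sigma^2)$. Proposition 1 gives the criterion. The remaining claims follow from $D_n\le\sigma\sqrt n$ and $D_n\sim\sigma\sqrt{2n/\pi}$. The latter is a consequence of the central limit theorem and uniform integrability. ∎

## Appendix C: Proofs for Sections 3.4 and 4.2

Through the end of the proof of Theorem 3, $C$ and the constants in $O(\cdot)$ are absolute. We use two normal approximations. Let $X$ be a sum of independent variables, each within $K$ of its mean. Let $X$ have variance $v^2>0$, and let $N$ be normal with the same mean and variance. Then
$$\sup_x|\mathbb P(X\ge x)-\mathbb P(N\ge x)|\le CK/v,\tag{C-1}$$
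$$|\mathbb E\psi(X)-\mathbb E\psi(N)|\le CK\quad\text{for every 1-Lipschitz }\psi.\tag{C-2}$$
These are the Berry–Esseen theorem and its $L^1$ form (Goldstein, 2010), applied with third absolute central moments summing to at most $Kv^2$.

**Lemma C-1 (Lower bound).** *If $h>0$, $u(h)\le1$ and $\eta=h/\sigma^2\le1/2$, then $V(\mathbf d)\ge h\big(\Phi(-u(h))-C\eta\big)$.*

*Proof.* Write $u=u(h)$ and $w_i=(h-d_i)^+$. Consider the two points $z_0^\pm=q\pm h$, $z_i^\pm=q\pm w_i$. They lie in $Z$, since $h\le\min(q,1-q)/2$ and $0\le h-w_i\le d_i$. Put mass $1/2$ on each in Theorem 1(iii):
$$V(\mathbf d)\ge\frac h2\sum_{\mathbf b}\min\{p_{\mathbf z^-}(\mathbf b),p_{\mathbf z^+}(\mathbf b)\}=\frac h2\,\mathbb E\min(1,e^\Lambda).$$
Here $\mathbf b\sim p_{\mathbf z^-}$ and $\Lambda=\log\big(p_{\mathbf z^+}(\mathbf b)/p_{\mathbf z^-}(\mathbf b)\big)$. If $u=0$, then $\Lambda=0$ and we are done.

Otherwise write $\Lambda=\sum_i\Lambda_i$, where $\Lambda_i=b_i\xi_i-(1-b_i)\chi_i$ and
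$$\xi_i=\log\frac{q+w_i}{q-w_i},\qquad\chi_i=\log\frac{1-q+w_i}{1-q-w_i}.$$
Since $\log\frac{1+x}{1-x}=2x(1+O(x^2))$ on $[0,1/2]$,
$$\xi_i+\chi_i=\frac{2w_i}{\sigma^2}\big(1+O(\eta^2)\big),\qquad q\xi_i-(1-q)\chi_i=O\Big(\frac{\eta w_i^2}{\sigma^2}\Big).$$
It follows that $|\Lambda_i-\mathbb E\Lambda_i|\le C\eta$ and
$$\mathbb E\Lambda_i=q\xi_i-(1-q)\chi_i-w_i(\xi_i+\chi_i)=-\frac{2w_i^2}{\sigma^2}(1+O(\eta)),$$
$$\mathrm{Var}\,\Lambda_i=(q-w_i)(1-q+w_i)(\xi_i+\chi_i)^2=\frac{4w_i^2}{\sigma^2}(1+O(\eta)).$$

As $u\le1$, the sum $\Lambda$ has mean $-2u^2+O(\eta)$ and standard deviation $2u+O(\eta)$. The function $x\mapsto\min(1,e^x)$ is 1-Lipschitz. By (C-2), with $N_0$ standard normal,
$$\mathbb E\min(1,e^\Lambda)=\mathbb E\min\big(1,e^{-2u^2+2uN_0}\big)+O(\eta)=2\Phi(-u)+O(\eta).\qquad∎$$

For $\beta\ge0$ and $s>0$, define
$$g(\beta,s)=\max_{t\ge0}\,t\,\Phi\Big(\frac{\beta-t}s\Big)=\max_{x\in\mathbb R}\,(\beta+sx)\Phi(-x).$$
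The second form shows that $g$ is positively homogeneous of degree one, and is non-decreasing and 1-Lipschitz in $\beta$. It also gives $g(\beta,s)\ge s\,\Phi(-1)$.

**Lemma C-2 (Upper bound).** *Let $\eta=h/\sigma^2\le1/800$. Let $\mathbf v$ be non-negative weights that sum to one and are supported on $\{i:d_i\le h\}$. Put $\beta=\sum_iv_id_i$ and $s=\sigma\|\mathbf v\|_2$. If $h/2\le s\le2h$, then*
$$\mathsf{Reg}(\pi^{\mathbf v},\mathbf d)\le g(\beta,s)+Ch\big(\eta+\|\mathbf v\|_\infty/s\big).$$

*Proof.* We apply Theorem 1(i). Take $z_0=q-t$ with $0<t\le q$. On the support of $\mathbf v$, the worst history is $z_i=q-t+d_i$, which lies in $[0,1]$ because $h\le1-q$. The regret is $t\,\mathbb P(T\ge q)$, where $T=\sum_iv_ib_i$ has mean $q-t+\beta$.

Since $|z_i(1-z_i)-\sigma^2|\le|z_i-q|\le\max(t,h)$, the variance $s_t^2$ of $T$ satisfies
$$|s_t^2/s^2-1|\le\eta\max(t/h,1).\tag{C-3}$$

If $t\ge400h$, then $t-\beta\ge t/2$. Chebyshev's inequality and (C-3) give
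$$t\,\mathbb P(T\ge q)\le4s_t^2/t\le16h\,(h/t+\eta)\le0.06\,h<s\,\Phi(-1)\le g(\beta,s).$$

If $t<400h$, then $|s_t^2/s^2-1|\le400\eta\le1/2$. By (C-1) and the boundedness of $x\varphi(x)$,
$$\mathbb P(T\ge q)\le\Phi\Big(\frac{\beta-t}{s_t}\Big)+\frac{C\|\mathbf v\|_\infty}{s_t}\le\Phi\Big(\frac{\beta-t}s\Big)+C\Big(\eta+\frac{\|\mathbf v\|_\infty}s\Big).$$
Multiplying by $t<400h$ gives the bound.

For $z_0=q+t$, the regret is at most $t\,\mathbb P(1-T\ge1-q)$, and the same argument applies to the complemented bits. ∎

**Proof of Theorem 3.** Write $h=h^*$, $u=u^*$, $w_i=(h-d_i)^+$, $\eta=h/\sigma^2$ and $s=h/M(u)$. Let $m$ be the number of samples with $d_i\le h$.

*Step 1: first-order conditions.* If $u>0$, the function $u(\cdot)$ is differentiable at $h$, with derivative $\|\mathbf w\|_1/(\sigma\|\mathbf w\|_2)$. Stationarity says that this derivative equals $M(u)/h$. Hence
$$s=\frac{\sigma\|\mathbf w\|_2}{\|\mathbf w\|_1},\qquad\frac{\sum_iw_id_i}{\|\mathbf w\|_1}=h-\frac{\|\mathbf w\|_2^2}{\|\mathbf w\|_1}=h-us.\tag{C-4}$$
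The last quantity is non-negative, so $u\le M(u)$. Since $M(u)<1/u$, we get $u<1$. Cauchy–Schwarz gives $m\ge\|\mathbf w\|_1^2/\|\mathbf w\|_2^2=\sigma^2/s^2$.

If $u=0$, then $h=\min_id_i$, because the objective increases up to that point. The right derivative of $u(\cdot)$ at $h$ is $\sqrt m/\sigma$. Optimality gives $h\sqrt m/\sigma\ge M(0)$, so again $m\ge\sigma^2/s^2$.

In both cases $u<1$ and $k=\lceil\sigma^2/s^2\rceil\le m$. The Mills ratio $M$ is decreasing, so $M(1)\le M(u)\le M(0)$. Together with $G=h\Phi(-u)$, this gives
$$0.79\,h\le s\le1.53\,h,\qquad2G\le h\le7G,\qquad\eta\le7\varepsilon.\tag{C-5}$$
The log-concave function $t\mapsto t\,\Phi((h-us-t)/s)$ is stationary at $t=h$, by the definition of $s$. Hence
$$g(h-us,s)=G.\tag{C-6}$$

*Step 2: part (i).* Take $\varepsilon_0=1/5600$, so that $\eta\le1/800$. Lemma C-1 and (C-5) give $V(\mathbf d)\ge(1-C\varepsilon)G$.

For $\pi^{\rm tri}$, apply Lemma C-2 with $\mathbf v=\mathbf w/\|\mathbf w\|_1$. By (C-4), its parameters are $h-us$ and $s$. Also
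$$\frac{\|\mathbf v\|_\infty}{s}=\frac{\|\mathbf w\|_\infty}{\sigma\|\mathbf w\|_2}\le\frac\eta u .$$
By (C-5), (C-6) and $u<1$, the regret is at most $(1+C\varepsilon/u)G$.

For $\pi^{\rm NN}$, the weights are supported on $\{i:d_i\le h\}$ because $k\le m$. The parameters are $\beta_k\le h$ and $s_k=\sigma/\sqrt k$, with
$$1\le s/s_k\le1+s^2/\sigma^2\le1+3\eta .$$
So $h/2\le s_k\le2h$. By the properties of $g$ and (C-6),
$$g(\beta_k,s_k)\le g(h,s_k)\le g(hs/s_k,\,s)\le G+us+3\eta h .$$
Moreover, $\|\mathbf v\|_\infty/s_k=s_k/\sigma^2\le2\eta$. Lemma C-2 bounds the regret by $(1+C(\varepsilon+u))G$. The bound for $\hat\pi$ follows by comparing $u$ with $\sqrt\varepsilon$.

*Step 3: part (ii).* Choose an absolute $\eta_1\in(0,1/2]$ with $C\eta_1\le\Phi(-1)/2$, where $C$ is the constant of Lemma C-1. Apply that lemma at $h'=\min(h,\eta_1\sigma^2)$, where $u(h')\le u<1$. Since $h\ge2G>2\varepsilon_0\sigma^2$,
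$$V(\mathbf d)\ge\tfrac12\Phi(-1)\,h'\ge\tfrac12\Phi(-1)\min(2\varepsilon_0,\eta_1)\,\sigma^2.\qquad∎$$

**Proof of Corollary 2.** Let $H=(3\sigma^2\Delta)^{1/3}$, so that $n\Delta\ge H$. Comparing the sum in $u(h)$ with integrals gives
$$\big((h-\Delta)^+/H\big)^{3/2}\le u(h)\le(h/H)^{3/2}.$$
The upper bound holds for all $h$, and the lower bound for $h\le(n+1)\Delta$. In particular $u(H+\Delta)\ge1>u^*$, so $h^*<H+\Delta$.

The function $\gamma(r)=r\Phi(-r^{3/2})$ is strictly log-concave, with unique maximizer $r_0\approx0.681$. Put $r^*=(h^*-\Delta)^+/H\in[0,1]$. The two bounds on $u$ give
$$H\gamma(r_0)\le G\le H\gamma(r^*)+\Delta\le H\gamma(r_0)+\Delta .$$
Thus $G=c_*(\sigma^2\Delta)^{1/3}+O(\Delta)$ and $\varepsilon=O(\Delta^{1/3})$.

Since $\Delta/H\to0$, the same inequalities force $r^*\to r_0$. Hence $h^*\sim r_0H$ and $u^*\to r_0^{3/2}>0$. By Theorem 3(i), both $V(\mathbf d)$ and $\mathsf{Reg}(\pi^{\rm tri},\mathbf d)$ equal $G\,(1+O(\Delta^{1/3}))$. ∎
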